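\documentclass[leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Stable Extrinsic Antimeans on Planar Kendall Shape Spaces and on Simply Connected Object Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{s:1}

Many sample spaces of Object Data Analysis are compact manifolds. Directions lie on spheres (see Watson (1983)\cite{Wa}), planar similarity shapes on complex projective spaces (see Kendall (1984)\cite{Ke}), and projective shapes on products of real projective spaces (see Mardia and Patrangenaru (2005)\cite{MaPa}). Throughout, $\M$ is a closed connected smooth manifold of dimension $d\ge1$, $j:\M\to\mathbb R^N$ is a smooth embedding, and $\rho(x,y)=\|j(x)-j(y)\|$.

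Following Fr\'echet (1948)\cite{Fr}, one locates a random object $X$ with distribution $Q$ by means of the function
\begin{equation}
\mathcal F(y)=E\rho^2(X,y)=\sigma^2(Q)+\|j(y)-\mu\|^2,
\end{equation}
where $\mu=Ej(X)$ and $\sigma^2(Q)=E\|j(X)-\mu\|^2$. Its minimizers are the extrinsic means (see Bhattacharya and Patrangenaru (2003)\cite{BhPa}). Its maximizers are the {\em extrinsic antimeans} of Patrangenaru, Guo and Yao (2016)\cite{PGY}. We write $\alpha\mu_E(Q)$ for the antimean when it is unique, and $a\bar X_n$ for any measurable choice of an antimean of the empirical distribution of $n$ independent observations. Antimeans have been used to compare populations of shapes by Lee and Patrangenaru (2019)\cite{LePa} and by Algahtani and Patrangenaru (2021)\cite{AlPa}.

Wang and Patrangenaru (2018)\cite{WaPa} bootstrapped both parameters for the Veronese-Whitney (VW) embedding of planar shapes. Their data were tightly clustered, and so were the resampled means, but the resampled antimeans were scattered. We ask whether another embedding would remove this defect.

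\begin{definition}
The embedding $j$ is {\bf stable} if there are $\delta,C>0$ such that every $Q$ with $\sigma^2(Q)\le\delta$ has a unique antimean, and
\begin{equation}\label{eq:stable}
E\rho^2(a\bar X_n,\alpha\mu_E(Q))\le C\sigma^2(Q)/n\qquad\text{for all }n\ge1.
\end{equation}
\end{definition}

For means, every embedding has this property, by the tubular neighborhood theorem. For antimeans, we show that the space of planar shapes of $k\ge3$ landmarks has a stable embedding {\bf if and only if $k$ is odd}. Our main theorem answers the question for all closed simply connected manifolds. Such a manifold has a stable embedding if and only if it has a self-map $f$ of Lefschetz number zero for which $f_*^3-f_*$ is nilpotent on integral homology. This is strictly stronger than having a self-map without fixed points, and strictly weaker than having a smooth free involution.

The papers on antimeans cited above fix the embedding and assume uniqueness. For intrinsic means, Huckemann and Lytchak (2026)\cite{HuLy} derive dense nonuniqueness from noncontractibility, and Hundrieser et al.\ (2026)\cite{HEH} give lower bounds for estimation near distributions with several means. Sets in which each point has one farthest point were studied in the plane by Motzkin et al.\ (1953)\cite{MSV}, on convex surfaces by V\^{\i}lcu (2000)\cite{Vi}, and under a symmetry hypothesis by Herman and Pakianathan (2014)\cite{HePa}. Ran{\dj}elovi\'c (2024)\cite{Ra} describes the farthest point maps of finite metric spaces, where the obstruction is a cycle of length other than two. On a manifold this obstruction leads to Morse-Smale dynamics. We borrow the method of realizing block triangular chain maps on handles from Shub and Sullivan (1975)\cite{ShSu}, Franks and Narasimhan (1978)\cite{FrNa} and Franks and Shub (1981)\cite{FrSh}. They treat diffeomorphisms, mainly in dimensions above five. We need noninvertible maps, period exactly two, and all dimensions, so we prove the required statement directly.

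In Section \ref{s:2} we express stability through farthest points and treat planar shapes, with an explicit embedding and explicit constants. In Section \ref{s:3} we prove the main theorem and give examples.

\section{Stable antimeans on $\mathbb CP^{k-2}$}\label{s:2}

We begin with a criterion that holds on any $\M$.

\begin{definition}
A smooth symmetric function $c$ on $\M\times\M$ is {\bf admissible} if, for each $x$, the function $c(x,\cdot)$ has a unique maximizer $f(x)$, its Hessian there is negative definite, and $f(x)\ne x$.
\end{definition}

The map $f$ is then smooth, by the implicit function theorem. For $c=\rho^2$ we call it the {\em farthest point map}.

\begin{proposition}\label{p:criterion}
$(a)$ The embedding $j$ is stable iff $\rho^2$ is admissible.

$(b)$ Suppose that the set of points farthest from some $x\in\M$ has diameter $\Delta$. Then for all $n\ge1$, all $\delta>0$ and every estimator $T:\M^n\to\M$,
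$$\sup_Q E\rho^2(T(X_1,\dots,X_n),\alpha\mu_E(Q))\ge\Delta^2/4,$$
where $Q$ ranges over the distributions with a unique antimean and $\sigma^2(Q)\le\delta$.
\end{proposition}

{\bf Proof.} (a). Let $\rho^2$ be admissible. A unique nondegenerate maximum persists under $C^2$-small perturbations. By compactness there is $\tau>0$ such that each point within $2\tau$ of $j(\M)$ has a unique farthest point on $j(\M)$, which depends on it smoothly with bounded derivative. If $\sigma(Q)\le\tau$, then $\mu$ is within $\tau$ of $j(\M)$. Let $\hat\mu$ be the average of the $j(X_r)$. Then $\rho(a\bar X_n,\alpha\mu_E(Q))\le C'\|\hat\mu-\mu\|$, by the mean value inequality if $\|\hat\mu-\mu\|<\tau$, and by boundedness of $\rho$ otherwise. Since $E\|\hat\mu-\mu\|^2=\sigma^2(Q)/n$, we get \eqref{eq:stable}.

Conversely, let $j$ be stable. Taking $Q=\delta_x$ shows that $x$ has a unique farthest point $y_0$. Fix $x'\in\M$ and put $Q_n=(1-\frac1n)\delta_x+\frac1n\delta_{x'}$. Then $\sigma^2(Q_n)=O(n^{-1})$, so $Q_n$ has a unique antimean $y_n$ for large $n$. With probability at least $1/4$, all $n$ observations from $Q_n$ equal $x$. Hence \eqref{eq:stable} gives $\rho(y_n,y_0)=O(n^{-1})$. In a chart at $y_0$, with $G=\rho^2(x,\cdot)$, the critical point equation for $y_n$ reads
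$$d_{y_n}G(w)=\tfrac2n\,(j(x')-j(x))\cdot d_{y_n}j(w)\qquad\text{for all }w.$$
If $w$ is in the kernel of the Hessian of $G$ at $y_0$, the left side is $O(n^{-2})$. Therefore $(j(x')-j(x))\cdot d_{y_0}j(w)=0$ for every $x'$. Differentiating in $x'$ at $y_0$ in the direction $w$ gives $w=0$.

(b). Put $a=T(x,\dots,x)$, and choose a point $y$ farthest from $x$ with $\rho(a,y)\ge\Delta/2$. Let
$$Q_\epsilon=(1-\epsilon-\epsilon^2)\delta_x+\epsilon\delta_a+\epsilon^2Q'.$$
As $Q'$ varies, the mean vector of $Q_\epsilon$ covers an open subset of the affine hull of $j(\M)$. On this hull the convex function $\mu\mapsto\max_z(\|j(z)\|^2-2\mu\cdot j(z))$ is differentiable almost everywhere, and where it is differentiable the maximizer is unique. So we can choose $Q'$ such that $Q_\epsilon$ has a unique antimean $y_\epsilon$. The inequalities $\mathcal F(y_\epsilon)\ge\mathcal F(y)$ and $\rho(x,y_\epsilon)\le\rho(x,y)$ give
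$$\rho^2(a,y_\epsilon)\ge\rho^2(a,y)-\epsilon\max\rho^2.$$
As $\epsilon\to0$, we have $\sigma^2(Q_\epsilon)\to0$, and $T=a$ with probability tending to one. \qed

\medskip
Now let $k\ge3$, and regard the shape space $\mathbb CP^{k-2}$ as the space of complex lines in $V=\{z\in\mathbb C^k:\sum_lz^l=0\}$. Shapes are represented by unit vectors. The VW embedding is $j_0([z])=zz^*$ (see Kent (1992)\cite{Kent}), with the norm $\|A\|^2=\Tr A^2$ on Hermitian matrices. We write $\rho_0$ and $\sigma_0^2$ for its distance and variance.

We use coordinates $z_1,\dots,z_{k-1}$ in the Fourier basis $e_a=k^{-1/2}(e^{2\pi i al/k})_{l=1,\dots,k}$ of $V$. Define a real skew-symmetric matrix $\Omega$, an antilinear map $J$, and an operator $\theta$ on Hermitian matrices by
$$\Omega e_a=\operatorname{sgn}(k-2a)e_{k-a},\qquad Jz=\Omega\bar z,\qquad\theta(A)=\Omega\bar A\Omega^T,$$
where the bar conjugates these coordinates. Thus $[Jz]$ is the mirror image of the discrete Hilbert transform of the polygon $z$. We have $Jz\perp z$ and $\theta(zz^*)=(Jz)(Jz)^*$. For odd $k$, $J$ is a quaternionic structure and $\|Jz\|=1$. For even $k$, $\|Jz\|^2=1-|e_{k/2}^*z|^2$, which vanishes only at the zigzag $[(-1,1,\dots,-1,1)]$.

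The operator $\theta$ is self-adjoint, of norm at most one. For $0<\beta<1$ we therefore obtain an embedding
\begin{equation}
j_\beta([z])=(I-\beta\theta)^{1/2}(zz^*),
\end{equation}
whose squared chord distance is
\begin{equation}\label{eq:twisted}
\rho_\beta^2([z],[w])=2\left(1-|z^*w|^2+\beta|(Jz)^*w|^2\right).
\end{equation}

\begin{theorem}\label{t:shapes}
Let $k\ge3$ and $0<\beta<1$.

$(a)$ If $k$ is even, no embedding of $\mathbb CP^{k-2}$ is stable. Moreover, for each embedding the worst-case risk in Proposition \ref{p:criterion}$(b)$ has a positive lower bound independent of $n$, $\delta$ and the estimator.

$(b)$ Let $[Z]$ have distribution $Q$, let $A=E(ZZ^*)$, let $[m]$ be a VW mean, and put $\gamma=\|Jm\|^2$. Assume that $\gamma>0$ and $\sigma_0^2(Q)\le\beta\gamma/6$. Then the smallest eigenvalue of $A-\beta\theta(A)$ is simple, its eigenline is the $j_\beta$-antimean, and the $j_\beta$-antimeans satisfy
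\begin{equation}\label{eq:bound}
E\rho_0^2(a\bar X_n,\alpha\mu_E(Q))\le\frac{64\,\sigma_0^2(Q)}{\beta^2\gamma^2n}\qquad\text{for all }n\ge1.
\end{equation}

$(c)$ If $k$ is odd, then always $\gamma=1$, and $j_\beta$ is stable.
\end{theorem}

{\bf Proof.} (a). We use the classical fixed point property of $\mathbb CP^{k-2}$ for even $k$ (see Hatcher (2002)\cite{Ha}). A self-map acting on $H^2$ by the integer $s$ has Lefschetz number $1+s+\dots+s^{k-2}$, which is odd. If every shape had a unique farthest shape, the farthest point map would have closed graph, so it would be continuous and without fixed points. Hence $\Delta>0$ at some shape, and Proposition \ref{p:criterion} applies.

(b). Put $K=A-\beta\theta(A)$. By \eqref{eq:twisted}, $\mathcal F([w])=2-2w^*Kw$. Since $m$ is a top eigenvector of $A$, we have $A=(1-v)mm^*+A'$ with $A'\ge0$ and $\Tr A'=v$, where $v\le1-\Tr A^2=\sigma_0^2(Q)$. Thus
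$$K=-\beta(1-v)(Jm)(Jm)^*+\big(A-\beta\theta(A')\big).$$
The first term has rank one and the second is at least $-\beta vI$. So the second smallest eigenvalue of $K$ is at least $-\beta v$. Testing $K$ on $Jm/\|Jm\|$, which is orthogonal to $m$, shows that the smallest is at most $v-\beta(1-v)\gamma$. The gap between them is at least $\beta\gamma-3v\ge\beta\gamma/2$.

Let $\hat A,\hat K$ be the sample versions of $A,K$. Let $\nu,\hat\nu$ be unit eigenvectors for the smallest eigenvalues of $K,\hat K$, and put $D=\hat\nu\hat\nu^*-\nu\nu^*$. Then $\Tr(\hat KD)\le0$, so
$$\tfrac{\beta\gamma}4\|D\|^2\le\Tr(KD)\le\Tr((K-\hat K)D)\le2\|A-\hat A\|\,\|D\|.$$
As $E\|A-\hat A\|^2=\sigma_0^2(Q)/n$, this proves \eqref{eq:bound}.

(c). The squared distances and variances for $j_\beta$ lie between $1-\beta$ and $1+\beta$ times those for $j_0$, so (b) gives \eqref{eq:stable}. \qed

\subsection{Example}

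For the VW embedding with $k\ge4$, shrinking the data need not shrink the bootstrap distribution of the antimean. Fix a unit vector $m$ and vectors $w_1,\dots,w_n\perp m$, and consider the shapes $[m+\epsilon w_r]$. For a unit vector $\nu=\epsilon am+u$ with $u\perp m$,
$$\epsilon^{-2}\nu^*\hat A\nu=\frac1n\sum_r\frac{|\bar a+u^*w_r|^2}{1+\epsilon^2\|w_r\|^2}.$$
At a minimizer, $a$ stays bounded as $\epsilon\to0$. Minimizing the limit over $a$ leaves $u^*Su$, where $S$ is the centered Hermitian sample covariance matrix of the $w_r$ on $m^\perp$. If the smallest eigenvalue of $S$ is simple, the sample VW antimean tends to its eigenline. The same holds for each resample, with its own matrix $S$, whereas all resampled means tend to $[m]$. So scatter of the kind seen in \cite{WaPa} also occurs in exact arithmetic.

\subsection{Application}

The two data sets in \cite{WaPa} fall on opposite sides of Theorem \ref{t:shapes}. The simulated configurations have $k=11$, and $j_\beta$ is stable on their shape space. The skull configurations have $k=8$, and their shape space has no stable embedding. Even there, part (b) applies to distributions sufficiently concentrated near any given shape other than the zigzag. In both cases the $j_\beta$-antimean is a different parameter from the VW antimean, and it is computed from one eigenvector.

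Since $(Jz)^*w=\sum_a\operatorname{sgn}(k-2a)z_aw_{k-a}$, the distance $\rho_\beta$ is invariant under cyclic shifts and reversal of the labels. For $k\ge4$, no stable embedding has a distance invariant under all relabelings. Indeed, the permutations of the first $k-1$ labels act on $V$ as the sum of a trivial representation and an irreducible one of dimension $k-2\ge2$. They fix exactly one shape, and a unique farthest point from that shape would be a second fixed shape.

\section{Farthest point maps and stable embeddings of simply connected object spaces}\label{s:3}

In this section we determine which simply connected manifolds have a stable embedding. Homology has integer coefficients, and $L(f)$ denotes the Lefschetz number of $f$.

\begin{theorem}\label{t:main}
Let $\M$ be a closed connected smooth manifold of positive dimension. Consider the following condition on a continuous map $f:\M\to\M$:
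\begin{equation}\label{eq:condition}
L(f)=0\quad\text{and}\quad f_*^3-f_*\ \text{ is nilpotent on }H_*(\M).
\end{equation}

$(a)$ The farthest point map of a stable embedding satisfies \eqref{eq:condition}.

$(b)$ If $\M$ is simply connected and some $f$ satisfies \eqref{eq:condition}, then $\M$ has a stable embedding in some $\mathbb R^N$.
\end{theorem}

\subsection{Homology of the farthest point map}

{\bf Proof of Theorem \ref{t:main}(a).} The map $f$ has no fixed point, so $L(f)=0$. Put $c=\rho^2$ and $r(x)=\max_yc(x,y)$. Then
$$r(f(x))\ge c(f(x),x)=r(x),$$
with equality exactly on the compact set $P=\{x:f^2(x)=x\}$.

Fix a Riemannian metric. By compactness there is $\epsilon>0$, smaller than the injectivity radius, such that each $c(z,\cdot)$ has negative definite Hessian on the $\epsilon$-ball about $f(z)$. Let $U=\{x:\operatorname{dist}(x,f^2(x))<\epsilon\}$. For $x\in U$ let $\gamma_x:[0,1]\to\M$ be the shortest geodesic from $x$ to $f^2(x)$. Strict concavity gives
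$$r(\gamma_x(s))\ge c(f(x),\gamma_x(s))\ge c(f(x),x)=r(x),$$
with equality throughout only if $\gamma_x(s)=x$.

Choose a continuous $\chi:\M\to[0,1]$, supported in $U$ and equal to one on an open neighborhood $O$ of $P$. Define $h_s(x)=\gamma_x(s\chi(x))$ on $U$, and $h_s(x)=x$ elsewhere. The maps $f\circ h_s$ preserve every set $\M^a=\{r\ge a\}$. They join $f$ to $g=f\circ h_1$, which equals $f^3$ on $O$. Both $g$ and $f^3$ strictly increase $r$ outside $P$. Take an open $O'$ with $P\subset O'\subset\overline{O'}\subset O$. Outside $O'$, both maps increase $r$ by at least some $\eta>0$.

Any class in $H_*(\M^a,\M^{a+\eta})$ is represented by a singular chain whose simplices each lie in $O$ or in the complement of $\overline{O'}$. The maps $g$ and $f^3$ agree on the former simplices and send the latter into $\M^{a+\eta}$. Hence $f_*=g_*=f_*^3$ on this group. Finitely many steps of size $\eta$ lead from $\M$ to the empty set, and the exact sequences of the resulting pairs show that $f_*^3-f_*$ is nilpotent on $H_*(\M)$. \qed

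\subsection{Stable embeddings from maps of period two}

We first show that an admissible function need not be a squared distance to be useful.

\begin{proposition}\label{p:embedding}
If $\M$ has an admissible function, it has a stable embedding.
\end{proposition}

{\bf Proof.} Admissibility is a $C^2$-open condition on symmetric functions. Approximate by a polynomial in the coordinates of some embedding, symmetrize, and diagonalize the coefficient matrix. We obtain an admissible function
$$c(x,y)=\phi(x)\cdot\phi(y)-\psi(x)\cdot\psi(y),$$
with $\phi,\psi$ smooth and vector valued. Appending the same embedding to both $\phi$ and $\psi$, we may assume that $\psi$ is an embedding.

The graph of the maximizer map $f$ of $c$ is compact and misses the diagonal. So there is a smooth partition of unity $\chi=(\chi_1,\dots,\chi_l)$ such that $\kappa(x,y)=\chi(x)\cdot\chi(y)$ vanishes near this graph. Put
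$$\iota=\big(\psi,\ \sqrt l\,(\chi-l^{-1}\mathbf 1)\otimes\phi\big).$$
Then $\iota(x)\cdot\iota(y)=-c(x,y)+l\kappa(x,y)\,\phi(x)\cdot\phi(y)$. For a large constant $B$, define
$$h(x)=\left(\frac{B-\|\iota(x)\|^2}{\kappa(x,x)}\right)^{1/2},\qquad j=(\iota,h\chi).$$
This is a smooth embedding with $\|j\|^2=B$, and
$$\rho^2(x,y)=2B+2c(x,y)-2\kappa(x,y)\big(l\,\phi(x)\cdot\phi(y)+h(x)h(y)\big).$$
The last parenthesis is positive for large $B$. Thus $\rho^2\le2B+2c$, with equality near the graph of $f$. So $\rho^2$ is admissible, and Proposition \ref{p:criterion} applies. \qed

\begin{definition}\label{d:alternating}
A continuous map $g:\M\to\M$ is {\bf alternating} if there are compact sets $\emptyset=\M_0\subset\dots\subset\M_l=\M$ with $\M_s=\M_{s-1}\cup H_s$, where each compact block $H_s$ is of one of two kinds.

A {\bf passive} block satisfies $g(H_s)\subset\M_{s-1}$.

An {\bf active} block has coordinates $(\xi,u,v)\in S^m\times D^i\times D^{d-m-i}$, smooth in its interior, and meets $\M_{s-1}$ in $\{|u|=1\}$. The map $g$ sends the outer part $\{|u|\ge\frac12\}$ into $\M_{s-1}$, and
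\begin{equation}\label{eq:model}
g(\xi,u,v)=(-\xi,2Ru,0)\qquad\text{for }|u|\le\tfrac12,
\end{equation}
where $R$ is diagonal with entries $\pm1$.
\end{definition}

An active block with $m=0$ is a pair of handles of index $i$. If $i=0$, the outer part is empty.

\begin{proposition}\label{p:kernel}
If $\M$ has an alternating map, it has an admissible function.
\end{proposition}

{\bf Proof.} Let $P$ be the union of the spheres $S^m\times0\times0$ of the active blocks. On $P$ the map $g$ is a free involution. We construct, block by block, a continuous function $r$ such that
\begin{equation}\label{eq:lyapunov}
r(g(x))>r(x)\qquad\text{for }x\notin P,
\end{equation}
and such that on the inner part $\{|u|\le\frac12\}$ of each active block, $r$ equals
$$\ell=3|u|^2-|v|^2-B_s$$
for some constant $B_s$.

Suppose that $r$ is defined on $\M_{s-1}$. Let $Y$ be the union of $\M_{s-1}$ with $H_s$ in the passive case, and with the outer part of $H_s$ in the active case. Then $r\circ g$ is defined on $Y$. Extend $r\circ g-r$ from $\M_{s-1}$ to a continuous function $w$ on $Y$ that is positive outside $\M_{s-1}$, and put $\tilde r=r\circ g-w$. In the passive case take $r=\tilde r$.

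In the active case choose $B_s$ so large that $\ell\le\tilde r$ on the outer part. There, let $r$ be a convex combination of $\ell$ and $\tilde r$ that equals $\ell$ at $|u|=\frac12$ and $\tilde r$ at $|u|=1$. On the outer part $r\le\tilde r<r\circ g$. On the inner part, since $r\ge\ell$ throughout the block,
$$r\circ g-r\ge\ell\circ g-\ell=9|u|^2+|v|^2.$$
This proves \eqref{eq:lyapunov}.

Both $g$ and $r$ are smooth near $O\cup g(O)$, for some compact neighborhood $O$ of $P$. Outside $O$, the function $r\circ g-r$ has a positive lower bound. Approximating uniformly, without change on $O\cup g(O)$, we may assume that $g$ and $r$ are smooth and that \eqref{eq:lyapunov} still holds. In particular $g$ has no fixed point.

Let $\Gamma$ be the graph of $g$, and $\Gamma'$ its transpose. We seek a smooth $c$ with these two properties:
\begin{itemize}
\item[(i)] $c(x,x')\le r(x)$, with equality exactly on $\Gamma$, where the Hessian in $x'$ is negative definite;
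\item[(ii)] $c(x,x')\le r(x')$, with equality exactly on $\Gamma'$, where the Hessian in $x$ is negative definite.
\end{itemize}
Such functions exist locally. Away from $\Gamma\cup\Gamma'$, take a constant smaller than $\min r$. Near a point of $\Gamma\setminus\Gamma'$ we have $r(x)<r(x')$, and we take $r(x)-\operatorname{dist}^2(x',g(x))$ for a Riemannian distance. Points of $\Gamma'\setminus\Gamma$ are treated symmetrically. By \eqref{eq:lyapunov}, $\Gamma\cap\Gamma'$ consists of the pairs $(p,g(p))$ with $p\in P$. Near such a pair take the symmetric expression
$$c=4Ru\cdot u'-|u|^2-|u'|^2-|v|^2-|v'|^2-|\xi+\xi'|^2-B_s,$$
for which $r(x)-c=|u'-2Ru|^2+|v'|^2+|\xi+\xi'|^2$.

Combine the local functions by a partition of unity. Property (i) is preserved, because each local difference $r(x)-c$ vanishes on $\Gamma$ together with its first derivatives. The same holds for (ii). The average of $c(x,x')$ and $c(x',x)$ is then admissible, with maximizer map $g$. \qed

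\subsection{Chain complexes and handle decompositions}

It remains to deform a map satisfying \eqref{eq:condition} to an alternating map. We first do so on chains. A {\em lattice} will mean a finitely generated free abelian group with an endomorphism $t$ such that $t^3-t$ is nilpotent. Put $q=t^2-1$. Call a lattice {\em good} if it has a filtration by $\Z[t]$-submodules whose successive quotients are $\Z[t]/(t)$ or $\Z[t]/(q)$. Equivalently, in some basis $t$ is block upper triangular, with diagonal blocks $(0)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Extensions and duals of good lattices are good, and $\Tr t=0$ on a good lattice. The modules $\Z[t]/(t^aq^b)$ are good, so every lattice is a quotient of a good one.

\begin{proposition}\label{p:lattice}
A lattice $Y$ with $\Tr t=0$ is the quotient of a good lattice by a good sublattice.
\end{proposition}

{\bf Proof.} Choose $l\ge2$ such that $p=(t^3-t)^l$ annihilates $Y$, and put $\Lambda=\Z[t]/(p)$. We find a surjection from a free $\Lambda$-module onto $Y$ with good kernel. By the horseshoe lemma, the existence of such a surjection is preserved under extensions of $\Lambda$-modules.

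The eigenvalues of $t$ lie in $\{0,1,-1\}$, and $1$ and $-1$ have equal multiplicities. Over $\mathbb Q$ there is an invariant complete flag with the eigenvalues in any prescribed order. Intersecting with $Y$, we reduce to two cases. If $Y=\Z[t]/(t)$, the kernel of $\Lambda\to Y$ is $\Z[t]/(p/t)$, which is good. Otherwise $Y=\Z^2$, and $t$ has a matrix $T=\left(\begin{smallmatrix}1&s\\0&-1\end{smallmatrix}\right)$. Then $Y$ is the cokernel of $tI-T$ on $\Z[t]^2$, and $pI=(tI-T)G_1G_2G_3$, where
$$G_1=\begin{pmatrix}t+1&1\\0&t-1\end{pmatrix},\quad
G_2=\begin{pmatrix}q&(s-1)(t-1)\\0&q\end{pmatrix},\quad G_3=\frac p{q^2}I.$$
So the kernel of $\Lambda^2\to Y$ is filtered by the cokernels of $G_1,G_2,G_3$. The first is $\Z[t]/(q)$, the second is an extension of $\Z[t]/(q)$ by itself, and the third is $(\Z[t]/(t^lq^{l-2}))^2$. All three are good. \qed

\medskip
An {\em elementary complex} is an isomorphism $\Z\to\Z$ between consecutive degrees.

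\begin{proposition}\label{p:chains}
Let $D$ be a complex of finitely generated free abelian groups in degrees $a,\dots,b$, with $a<b$. Let $\varphi:D\to D$ be a chain map of Lefschetz number zero, with $\varphi_*^3-\varphi_*$ nilpotent on homology. Then there are a finite sum $E$ of elementary complexes in these degrees, and a chain map $t$ on $D\oplus E$ homotopic to $\varphi\oplus0$, that makes each $(D\oplus E)_i$ a good lattice.
\end{proposition}

{\bf Proof.} Call $(C,t)$ a {\em model} if $C$ is a complex of lattices in degrees $a,\dots,b$ and there is a chain homotopy equivalence $\psi:C\to D$ over $\Z$ with $\psi t\simeq\varphi\psi$.

A model exists. Let $t$ act on $H_i(D)$ by $\varphi_*$, and write $H_i(D)=Z_i/B_i$ with lattices $B_i\subset Z_i$. Since $H_b(D)$ is free abelian, we can take $B_b=0$. Let $C$ be the sum of the complexes $B_i\hookrightarrow Z_i$, placed in degrees $i+1,i$. It is homotopy equivalent to $D$ by a map inducing the identity on homology. Transport $\varphi$ to $C$. A chain endomorphism of $B_i\hookrightarrow Z_i$ is determined up to homotopy by its action on $Z_i/B_i$, so we may assume that the diagonal components are the given actions of $t$. The only other possible components are maps $B_i\to Z_{i+1}$. The resulting endomorphism is triangular on $C_i=Z_i\oplus B_{i-1}$, and makes it a lattice.

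Given a model and a surjection of lattices $G\to C_i$ with $i<b$, replace $C_i$ by $G$ and $C_{i+1}$ by the fiber product $G\times_{C_i}C_{i+1}$. The new complex maps onto the old one with acyclic kernel, so it is a model. Its term in degree $i+1$ is an extension of $C_{i+1}$ by the kernel of $G\to C_i$.

Apply this operation with good $G$, for $i=a,\dots,b-1$ in turn. Then all terms except possibly $C_b$ are good, and the Hopf trace formula gives $\Tr t=0$ on $C_b$. In the dual complex, $C_b^*$ is the lowest term. Apply the operation there, with the surjection from Proposition \ref{p:lattice}, and dualize back. We obtain a model whose terms are all good.

Finally, for each $i>a$, add to $C$ a complex $D_i\xrightarrow{=}D_i$ in degrees $i,i-1$, with $t=0$, and map it to $D$ by $(\mathrm{id},\partial)$. The terms stay good and $\psi$ becomes surjective. Its kernel $E$ is free and acyclic, hence a sum of elementary complexes. The surjection splits, so $C\cong D\oplus E$ with $\psi$ as the projection. Since $\psi t\simeq\varphi\psi=\psi(\varphi\oplus0)$, we have $t\simeq\varphi\oplus0$. \qed

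\medskip
{\bf Proof of Theorem \ref{t:main}(b).} If $d\le3$, then $\M$ is a sphere (see Morgan and Tian (2007)\cite{MoTi} for Perelman's theorem in dimension three), and the round embedding is stable. Let $d\ge4$. By Propositions \ref{p:embedding} and \ref{p:kernel}, it suffices to deform $f$ to an alternating map. We keep the name $f$ during the deformation, and absorb collars into handles as usual.

{\em Step 1: the last block.} By \eqref{eq:condition}, the degree $\varepsilon$ of $f$ is $0$ or $\pm1$. Let $B$ be a closed coordinate ball, and $\M^\circ$ the complement of its interior. This complement is simply connected and has the homotopy type of a complex of dimension less than $d$. So we may assume that $f(\M^\circ)\subset\M^\circ$. Then $f|_B$ represents $\varepsilon$ in $\pi_d(\M,\M^\circ)\cong H_d(\M,\M^\circ)=\Z$.

If $\varepsilon=0$, deform $f$ so that $f(B)\subset\M^\circ$. Put $W=\M^\circ$, and take $B$ as a passive last block.

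If $\varepsilon=\pm1$, deform $f$, preserving $\M^\circ$, until it equals $\operatorname{diag}(-1,-1,1,\dots,1,\varepsilon)$ on $B$. Let $H\cong S^1\times D^{d-1}$ be a thin tube about a circle inside $B$, centered at the origin in the first coordinate plane. On $H$ we have $f(\xi,u)=(-\xi,Ru)$, with $R=\operatorname{diag}(1,\dots,1,\varepsilon)$. Let $W$ be the complement of the interior of $H$ in $\M$. Compose $f$ with a radial expansion, supported in a larger tube, that equals $(\xi,u)\mapsto(\xi,2u)$ on $H$. Then $H$ is an active last block.

In both cases $W$ is simply connected, $\partial W$ is connected, and $f(W)\subset W$. The group $H_*(\M,W)$ is either annihilated by $f_*$, or consists of copies of $\Z$ in degrees $d-1$ and $d$, on both of which $f_*$ acts by $\varepsilon$. By the exact sequence of the pair, $f|_W$ satisfies \eqref{eq:condition} on $W$. Any homotopy of $f|_W$ within $W$ extends over the last block without changing its type: apply homotopy extension, with values in $W$, to $B$, or to the outer part of $H$ with $\{|u|=\frac12\}$ held fixed. So from now on we work in $W$.

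{\em Step 2: the first two blocks.} Take a standard $S^2\times D^{d-2}$ inside a ball in $W$. Its complement is a connected cobordism between nonempty connected manifolds, so $W$ is obtained from it by attaching handles of indices $1,\dots,d-1$. After the $1$-handles are attached, the fundamental group is free, and the attaching circles of the $2$-handles generate it normally.

We use a device familiar from the construction of corks (see Kirby (1996)\cite{Ki}). For each free generator introduce a cancelling pair of handles of indices $2$ and $3$. A slide of the new $2$-handle over an old one can multiply its class by any conjugate of the old class or of its inverse. Slide until it represents the chosen generator. Let $W_1$ be the union of $S^2\times D^{d-2}$, the $1$-handles and these new $2$-handles. It is simply connected and $H_*(W_1,S^2\times D^{d-2})=0$. Hence it deformation retracts onto $S^2\times D^{d-2}$, and from there by projection onto $S^2$. In particular the inclusion $W_1\to W$ is null-homotopic.

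Let $\alpha$ be this retraction followed by the antipodal map of $S^2$. Both $\alpha$ and $f|_{W_1}$ are null-homotopic in $W$, so we may assume that they are equal. Then $S^2\times D^{d-2}$ is an active first block, and the closure of the rest of $W_1$ is a passive second block. The antipodal map of $S^2$ satisfies \eqref{eq:condition}. So on $H_*(W,W_1)$ the Lefschetz number of $f$ is zero, and $f_*^3-f_*$ is nilpotent.

{\em Step 3: the remaining handles.} For $2\le i\le d-1$, let $W_i$ be the union of $W_1$ and the remaining handles of index at most $i$. Each $W_i$ is simply connected, with connected boundary. By the relative Hurewicz theorem,
\begin{equation}\label{eq:hurewicz}
\mathcal D_i:=H_i(W_i,W_{i-1})\cong\pi_i(W_i,W_{i-1}),
\end{equation}
and this group classifies maps $(D^i,S^{i-1})\to(W_i,W_{i-1})$ up to homotopy. Deform $f$, relative to $W_1$, so that it preserves each $W_i$. Apply Proposition \ref{p:chains} to the induced chain map $\varphi$ on $\mathcal D$, with $a=2$ and $b=d-1>2$. Realize the summands of $E$ by trivial cancelling pairs of handles, and keep the same notation for the enlarged decomposition. Now $\varphi$ is chain homotopic to a map $t$ for which each $\mathcal D_i$ is good.

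Every basis of $\mathcal D_i$ is represented by the oriented cores of the $i$-handles, after handle slides. For $2\le i\le d-2$ this is the basis theorem for connected cobordisms (see Milnor (1965)\cite{Mi}, Theorem 7.6). For $i=d-1$, turn the handles upside down. They become $1$-handles attached to the connected manifold $\partial W$, and a foot of any one can be slid over any other in either direction. This gives all elementary changes of basis. We may thus assume that the $i$-handles are arranged in an ordered list of singles $e$ and pairs $e,e'$ such that, modulo earlier $i$-handles,
\begin{equation}\label{eq:triangular}
te=0\ \text{ for a single},\qquad te=e',\quad te'=e\ \text{ for a pair}.
\end{equation}
These singles and pairs, in order of increasing index, are the remaining blocks.

{\em Step 4: the map on these handles.} Write $t-\varphi=\partial h+h\partial$, with $h_i:\mathcal D_i\to\mathcal D_{i+1}$. By \eqref{eq:hurewicz}, each $h_i(e)$ is represented by a disc in $(W_{i+1},W_i)$. Push the image of the handle $e$ across this disc, keeping $f$ fixed on $W_{i-1}$. Extend the homotopy over the higher handles, preserving $W_l$ for $l>i$. Doing this for all $i$-handles changes the chain map by $\partial h_i+h_i\partial$. After treating each $i$, we may assume that $f$ induces exactly $t$.

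Now treat the blocks in order. Let $e$ be an $i$-handle in $H_s$, so that $\M_{s-1}$ is the union of $W_{i-1}$ and the earlier $i$-handles. Every integer combination of these earlier handles is represented by an element of $\pi_i(\M_{s-1},W_{i-1})$. Hence, by \eqref{eq:triangular}, the class $te$ is represented by a map
$$(D^i\times D^{d-i},\,S^{i-1}\times D^{d-i})\to(W_i,W_{i-1})$$
of the following form. For a single, its image lies in $\M_{s-1}$. For a member of a pair, it sends $(u,v)$ to the point $(2u,0)$ of the partner when $|u|\le\frac12$, and sends the outer part into $\M_{s-1}$.

By \eqref{eq:hurewicz}, this map is homotopic to $f|_e$ as a map of pairs. On the attaching region, the homotopy stays in $W_{i-1}$. Insert this part of the homotopy in a thin collar of the attaching region. The resulting map still has the stated form, and it is homotopic to $f|_e$ in $W_i$ relative to the attaching region. Make this replacement and extend the homotopy over the higher handles, preserving each $W_l$. Neither the earlier blocks nor the chain map are changed. In the end the singles are passive, and the pairs are active with $m=0$ and $R=I$. So $f$ is alternating. \qed

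\subsection{Projective shape spaces and connected sums}

We have not proved a converse to Theorem \ref{t:main}(a) for arbitrary fundamental groups. For projective shapes, which are represented on $(\mathbb RP^m)^l$ in \cite{MaPa}, a direct construction suffices.

\begin{corollary}
For $m,l\ge1$, the space $(\mathbb RP^m)^l$ has a stable embedding iff $m$ is odd.
\end{corollary}

{\bf Proof.} For even $m$ the space has the rational homology of a point, so $L(f)=1$ for every $f$. For odd $m$, a complex structure on $\mathbb R^{m+1}$ induces a smooth free involution $\tau$. For any embedding $\iota$, the function $-\|\iota(x)-\iota(\tau y)\|^2-\|\iota(\tau x)-\iota(y)\|^2$ is admissible, and Proposition \ref{p:embedding} applies. \qed

\medskip
For the shape spaces considered so far, stable embeddings, free involutions and maps without fixed points exist in the same cases. In general the three conditions differ.

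\begin{corollary}
Let $\M$ be the connected sum of $m\ge1$ copies of $\mathbb CP^2$, all with the same orientation. Then $\M$ has a stable embedding iff $m$ is even. It has no smooth free involution for any $m$, and it has a continuous self-map without fixed points for every odd $m\ge5$.
\end{corollary}

{\bf Proof.} If $f$ acts on $H^2(\M)=\Z^m$ by a matrix $A$, then $A^TA=(\deg f)I$ and $L(f)=1+\Tr A+\deg f$. Suppose that \eqref{eq:condition} holds. Degree zero would give $A=0$ and $L(f)=1$. So the degree is one, the eigenvalues of $A$ are $\pm1$, and $\Tr A=-2$. This forces $m$ to be even.

The manifold $\M$ is homotopy equivalent to a wedge of $m$ two-spheres with a four-cell attached by the sum of their Hopf maps. Signed permutations of the spheres preserve this attaching class, so they are all induced by self-maps of degree one. For even $m$, take $A$ to be the direct sum of $-I_2$ and $(m-2)/2$ transpositions. Then \eqref{eq:condition} holds, and Theorem \ref{t:main}(b) gives a stable embedding.

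For odd $m\ge5$, take the direct sum of $-I_2$ and a cycle of length $m-2$. Then $L(f)=0$. By Wecken's theorem (see Brown (1971)\cite{Br}), a self-map of Lefschetz number zero on a closed simply connected smooth manifold of dimension at least three is homotopic to a map without fixed points.

Finally, a smooth free involution would preserve orientation, since the signature $m$ is nonzero. Its quotient would have signature $m/2$, Euler characteristic $m/2+1$ and first Betti number zero. Its second Betti number would then be $m/2-1$, smaller than its signature, which is impossible. \qed

\end{document}
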